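\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\journal{}

\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Sharp worst-case errors of post-stratified regression estimators for nested expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hironaka and Goda estimate a nested expectation from $N$ joint samples by sorting the samples into strata along the $K$ outer variables, and then either averaging or fitting a linear regression in each stratum. Assuming Lipschitz conditions, a finite mean conditional variance and independent continuous outer variables, they bounded the mean squared error of averaging by $O(N^{-1/\max(2,K)})$. They asked whether regression obeys a similar bound. We show that it does not when $K\geq2$. Under the same assumptions its worst-case mean squared error has exact order $N^{-1/(2K)}$, and changing the common number of cuts per coordinate cannot improve this order. If independence is dropped, the rate for averaging survives, whereas the worst-case error of regression does not tend to zero. These statements follow from a theorem that determines the worst-case error, up to constants, for least squares fits of every fixed degree, every stratum size and every $L^q$ bound on the conditional variance. Reweighting the regression restores the rate of averaging, without independence.
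\end{abstract}

\begin{highlights}
\item The worst-case error of post-stratified least squares is found for every degree.
\item Under the Hironaka--Goda assumptions, linear regression halves the exponent if $K\geq2$.
\item A fixed model with one Pareto outer variable comes arbitrarily close to this exponent.
\item Regularized Lewis weights remove the loss.
\end{highlights}

\begin{keyword}
nested expectation\sep post-stratification\sep lower bound\sep leverage\sep heteroscedasticity
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Given random vectors $X\in\R^J$ and $Y\in\R^K$ and a function $f:\R^J\to\R$, we consider the nested expectation
\[
I=\E f(\mu(Y)),\qquad \mu(y)=\E[X\mid Y=y].
\]
The available data are $N$ independent copies of the pair $(X,Y)$. All our lower bounds already occur in the following application.

\begin{example}[choice between two treatments]\label{exm:evsi}
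Suppose that two treatments have net benefits $X$ and $-X$, and that a study would reveal $Y$. The expected value of sample information \cite{strong2015} is $\E|\mu(Y)|-|\E X|$. Its first term is $I$ with $f(x)=|x|$.
\end{example}

Nested Monte Carlo \cite{rainforth} and nested kernel quadrature \cite{chen} need several draws of $X$ at the same value of $Y$. Hironaka and Goda \cite{HG} avoid this by sorting the joint samples into $\sqrt N$ strata of size $\sqrt N$. Their first estimator replaces $\mu$ by the average of $X$ in each stratum. They prove that its mean squared error (MSE) is $O(N^{-1/\max(2,K)})$, under Lipschitz conditions, a finite mean conditional variance and independence of the continuous variables $Y_1,\ldots,Y_K$. Their second estimator fits a linear regression in each stratum, and it is the more accurate one at large $N$ in both of their experiments with $K=3$. They ask whether a similar bound holds for it, and whether the independence assumption can be relaxed.

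The strata are the statistically equivalent blocks of Gessaman \cite{gessaman}; see \cite{lugosi} for consistency results on such partitions and \cite{strong2013} for averaging over sorted blocks when $K=1$. A later paper of Hironaka and Goda \cite{HG2} studies a different estimator, based on sparse grids. Regression methods for nested expectations appear in \cite{strong2015,broadie}. The standard in-sample bound for least squares \cite[Theorem~11.1]{gyorfi} requires a uniformly bounded conditional variance, whereas \cite{HG} bounds only its mean. That this distinction can matter for least squares is known from work on heteroscedastic regression \cite{baraudmaillard,baraud}. Here, however, the design in a stratum is produced by sorting an i.i.d.\ sample, which limits how unfavourable it can be. We know of no earlier upper or lower rate for the regression estimator under the assumptions of \cite{HG}.

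In this paper we answer both questions with matching bounds. Under the assumptions of \cite{HG}, the worst-case MSE of the regression estimator has order $N^{-1/(2K)}$. For $K\geq2$ this is the square root of the rate for averaging. Independence is unnecessary for averaging, but without it the regression estimator does not converge uniformly when $K\geq2$. Fits of degree two or more do not converge uniformly even with independence.

The intermediate rate has the following origin. Least squares is harmed by points that have both high leverage and high noise variance. For a linear fit with independent coordinates, high leverage occurs essentially only near a face of the stratum. The faces are sample quantiles, so a distribution can place its noise near them only to within their random fluctuations. The size of these fluctuations determines the exponent.

Section~\ref{sec:method} defines the estimators, including a weighted variant that avoids the loss. Section~\ref{sec:theory} states the main theorem and proves the upper bounds. Section~\ref{sec:examples} constructs the examples that give the lower bounds, and Section~\ref{sec:discussion} discusses the scope of the results.

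\section{Method}\label{sec:method}

We allow any stratum size and any polynomial degree $r\geq0$. Put $d=\binom{K+r}{r}$.

\begin{algorithm}[post-stratified least squares]\label{alg:ls}
Let $N=nm^K$ with $m,n\in\mathbb N$, and let $(X^{(i)},Y^{(i)})$, $1\leq i\leq N$, be i.i.d.\ copies of $(X,Y)$. The only group of level $0$ is $\{1,\ldots,N\}$. For $k=1,\ldots,K$, sort each group $A$ of level $k-1$ by $Y_k$, and cut it into $m$ consecutive groups $A_1,\ldots,A_m$ of level $k$, each of size $nm^{K-k}$. The $m^K$ groups of level $K$ are the strata.

For a stratum $B$, let $V_B\subset\R^B$ consist of the vectors $(P(Y^{(i)}))_{i\in B}$, where $P$ is a polynomial of total degree at most $r$. Let $H_B$ be the orthogonal projection onto $V_B$. Apply $H_B$ to each component of $(X^{(i)})_{i\in B}$ to obtain $(\tilde X^{(i)})_{i\in B}$, and return
\[
\widehat I_r=\frac1N\sum_{i=1}^N f(\tilde X^{(i)}).
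\]
\end{algorithm}

For $n=m^K$, the estimators $\widehat I_0$ and $\widehat I_1$ are Algorithms~1 and~2 of \cite{HG}. We identify a group of level $k$ with its label in $\{1,\ldots,m\}^k$, and write $\avg_B$ for the arithmetic mean over the strata.

Our variant uses a regularized form of the $\ell_1$ Lewis weights \cite{lewis,cohenpeng}. Reducing the weight of high-leverage points is also a classical idea in robust regression \cite{krasker}.

\begin{algorithm}[weighted variant]\label{alg:weighted}
In each stratum $B$, let the columns of $\Phi$ be a basis of $V_B$, and let $\omega$ minimize
\begin{equation}\label{eq:weights}
\log\det\left(\Phi^\top\operatorname{diag}(\omega)^{-1}\Phi\right)+\sum_{i\in B}\omega_i
\qquad\text{over }\omega\in[d/n,\infty)^B.
\end{equation}
Proceed as in Algorithm~\ref{alg:ls}, but project onto $V_B$ in the norm $\|x\|_\omega^2=\sum_i x_i^2/\omega_i$. Denote the result by $\widehat I_r^{\,\mathrm w}$.
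\end{algorithm}

\begin{remark}
The objective in \eqref{eq:weights} tends to infinity with $\max_i\omega_i$. By the Cauchy--Binet formula it is strictly convex in $(\log\omega_i)_i$. Hence the minimizer exists and is unique. It does not depend on the basis.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|_{L^q}$ for norms of random variables and functions. Let $F$ and $F_k$ be the distribution functions of $Y$ and $Y_k$, and let
\[
v(y)=\E\left[\|X-\mu(y)\|_2^2\mid Y=y\right].
\]
Fix $\alpha,\beta,\sigma>0$ and $q\in[1,\infty]$. Let $\mathcal P_q$ be the class of problems, with any $J$, in which every $F_k$ is continuous and
\begin{gather*}
|f(x)-f(x')|\leq\alpha\|x-x'\|_2,\qquad
\|\mu(y)-\mu(y')\|_2\leq\beta|F(y)-F(y')|,\\
\|v(Y)\|_{L^q}\leq\sigma^2 .
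\end{gather*}
Let $\mathcal P_q^{\mathrm{ind}}$ be the subclass in which $F(y)=\prod_kF_k(y_k)$. This is the form in which independence is used in \cite[Theorem~1]{HG}, so $\mathcal P_1^{\mathrm{ind}}$ is the setting of that theorem. The two classes coincide when $K=1$.

Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$, depend only on $K,r,q,\alpha,\beta,\sigma$.

\begin{theorem}[Worst-case MSE]\label{thm:main}
Let $\mathcal P$ be $\mathcal P_q$ or $\mathcal P_q^{\mathrm{ind}}$. For all $m,n\geq1$ and $N=nm^K$,
\[
\sup_{\mathcal P}\E(\widehat I_r-I)^2\asymp\frac1{m^2}+\frac{\kappa}{n},
\]
where
\[
\kappa=\begin{cases}
1 & \text{if }r=0,\\[1mm]
\min\left\{n,\,1+\dfrac{\sqrt N}{m}\right\}^{1/q}+\dfrac{(mn)^{1/q}}{m^2}
 & \text{if }r=1\text{ and }\mathcal P=\mathcal P_q^{\mathrm{ind}},\\[3mm]
n^{1/q} & \text{in all other cases.}
\end{cases}
\]
The lower bounds hold with $J=1$, $f(x)=\alpha|x|$, and $(X,Y)$ having a joint density.
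\end{theorem}

For $q=1$ the theorem gives the following orders.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $n=m^K$, as in \cite{HG} & best $m$ and $n$\\ \hline
$r=0$, either class & $N^{-1/\max(2,K)}$ & $N^{-2/(K+2)}$\\
$r=1$, class $\mathcal P_1^{\mathrm{ind}}$ & $N^{-1/(2K)}$ & $N^{-1/(2K)}$\\
$r=1$, class $\mathcal P_1$, $K\geq2$ & $1$ & $1$\\
$r\geq2$, either class & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
The best choice in the first row is $n=m^2$. In the second row the MSE has order
\[
\frac1m+\frac1n+\min\left\{1,\frac{m^{K-1}}{\sqrt N}\right\}.
\]
The first term is at least $N^{-1/(2K)}$ when $m\leq N^{1/(2K)}$, and the last term is at least this large otherwise. Thus the stratum size in \cite{HG} is already optimal for linear regression. With $n=m^2$, its worst-case MSE does not even tend to zero for $K\geq4$.

\begin{theorem}[Weighted regression]\label{thm:weighted}
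For all $r,m,n$ and every problem in $\mathcal P_1$,
\[
\|\widehat I_r^{\,\mathrm w}-I\|_{L^2}\leq
\alpha\left(\frac{\beta}{2\sqrt N}+\frac{\sqrt2\,\beta K}{m}+\sigma\sqrt{\frac{2d}{n}}\right).
\]
\end{theorem}

The upper bounds rest on four lemmas. Write $\mu_i=\mu(Y^{(i)})$, $v_i=v(Y^{(i)})$ and $\varepsilon_i=X^{(i)}-\mu_i$. A subscript $B$ denotes restriction to a stratum. The first lemma uses the familiar device of adding up side lengths in a partition, and it needs no independence.

\begin{lemma}\label{lem:basic}
Let $\osc_B=\max_{i,j\in B}\|\mu_i-\mu_j\|_2$. For a problem in $\mathcal P_1$ we have $\avg_B\osc_B\leq\beta K/m$. Moreover, for any fitted values $\tilde X^{(i)}$,
\begin{equation}\label{eq:basic}
\Big\|\frac1N\sum_if(\tilde X^{(i)})-I\Big\|_{L^2}
\leq\frac{\alpha\beta}{2\sqrt N}
+\alpha\Big\|\avg_B\frac1n\sum_{i\in B}\|\tilde X^{(i)}-\mu_i\|_2\Big\|_{L^2}.
\end{equation}
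\end{lemma}

\begin{proof}
Every distribution function satisfies $|F(y)-F(y')|\leq\sum_k|F_k(y_k)-F_k(y_k')|$. The range of $F_k(Y_k)$ on a stratum is no longer than its range on the level-$k$ group containing that stratum. For $m$ sibling groups these lengths add up to at most $1$, which proves the first claim. The variable $f(\mu(Y))$ lies in an interval of length $\alpha\beta$, so its variance is at most $\alpha^2\beta^2/4$. Comparison with $N^{-1}\sum_if(\mu_i)$ gives \eqref{eq:basic}.
\end{proof}

Suppose now that the outer variables are independent. Then $U=(F_k(Y_k))_k$ is uniform on $[0,1]^K$, and almost surely $Y_k=Q_k(U_k)$ with $Q_k$ strictly increasing. Fix $k$ and a group $A$ of level $k-1$, and put $L=nm^{K-k}$. The \emph{cuts} of $A$ are $b_0=0$ and $b_p=\max_{i\in A_p}U_k^{(i)}$. The \emph{relative position} of $i\in A_p$ is
\[
x_{ik}=\frac{U_k^{(i)}-b_{p-1}}{b_p-b_{p-1}}.
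\]
Let $\mathcal C_k$ be the $\sigma$-field generated by the cuts of all groups of level $k-1$. Let $\mathcal H_k$ be generated by the memberships of the level-$k$ groups and by all $U_l^{(i)}$ with $l\neq k$. The strata are $\mathcal H_k$-measurable.

\begin{lemma}\label{lem:structure}
For independent outer variables the following hold.
\begin{enumerate}
\item[(a)] $\mathcal C_k$ and $\mathcal H_k$ are independent, and $b_1,\ldots,b_m$ are distributed as the order statistics of ranks $L,2L,\ldots,mL$ of $mL$ uniform variables. Given all coordinates other than the $k$th, each $A_p$ is a uniformly random $L$-subset of $A$.
\item[(b)] Given $\mathcal C_k$ and $\mathcal H_k$, the values of $U_k$ in $A_p$ are $b_p$ and $L-1$ independent uniform variables on $(b_{p-1},b_p)$, arranged in uniformly random order.
\item[(c)] For each stratum $B$, the matrix $(x_{ik})_{i\in B,\,k\leq K}$ is independent of all the cuts. Its columns are independent. Each consists of $n$ independent uniform variables on $[0,1]$, except that one randomly chosen entry may be replaced by $1$, independently of their values.
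\end{enumerate}
\end{lemma}

\begin{proof}
The groups of level $k-1$ depend only on the first $k-1$ coordinates. Given all coordinates other than the $k$th, the values of $U_k$ in these groups are therefore i.i.d.\ uniform. Within each group, the ranks form a uniform permutation independent of the order statistics. The field $\mathcal H_k$ reveals in addition only the block in which each rank lies. This gives (a), and the Markov property of order statistics gives (b). By (b), column $k$ has the law stated in (c) conditionally on $\mathcal C_k$ and $\mathcal H_k$. All cuts and all other columns are measurable with respect to these two fields, so (c) follows.
\end{proof}

The next lemma limits how often the cuts can hit a prescribed set.

\begin{lemma}\label{lem:cuts}
Let $\ell,L\geq2$, let $b_p$ be the order statistic of rank $pL$ of $\ell L$ uniform variables on $[0,1]$, and put $\pi(E)=\ell^{-1}\sum_{p=1}^{\ell-1}\PP(b_p\in E)$. For every Borel set $E$, with Lebesgue measure $|E|$,
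\[
\pi(E)\leq C\sqrt L\,|E|
\qquad\text{and}\qquad
\pi(E)\leq C\left(\big(1+\sqrt{L/\ell}\big)|E|\right)^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $a_j(t)=\PP(\mathrm{Bin}(\ell L-1,t)=j)$. The density of $\pi$ is $L\sum_{p=1}^{\ell-1}a_{pL-1}(t)$. The sequence $a_j(t)$ is unimodal. Hence, with at most two exceptions, each $a_{pL-1}(t)$ is bounded by the mean of the next $L$ terms in the direction of the mode, and these sets of terms are disjoint. The density is thus at most
\[
1+2L\max_{1\leq p<\ell}a_{pL-1}(t).
\]
We use the standard bound $a_j(t)\leq C(\ell Lt(1-t))^{-1/2}$. Since $a_j(t)$ is largest at $t=j/(\ell L-1)$, it gives $a_{pL-1}(t)\leq C/\sqrt L$ for all $t$ and $1\leq p<\ell$. This proves the first inequality.

If $j$ of $b_1,\ldots,b_{\ell-1}$ lie in $[0,\tau]$, then so do at least $jL$ sample points. Therefore $\pi([0,\tau])\leq\tau$, and likewise $\pi([1-\tau,1])\leq\tau$. Using the density bound between these intervals, we obtain
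\[
\pi(E)\leq2\tau+C\big(1+\sqrt{L/\ell}\big)|E|\,\tau^{-1/2}\qquad(\tau>0).
\]
Optimizing over $\tau$ proves the second inequality.
\end{proof}

For a nonnegative function $w$ on $[0,1]$, let $Mw(t)$ be the supremum of the averages of $w$ over closed subintervals containing $t$. We recall three standard facts: $w\leq Mw$ almost everywhere; $|\{Mw>s\}|\leq2s^{-q}\|w\|_{L^q}^q$ for $1\leq q<\infty$; and $\|Mw\|_{L^q}\leq C\|w\|_{L^q}$ for $q>1$.

\begin{lemma}\label{lem:onedim}
Let $q<\infty$ and $L\geq2$, and let $b_0,\ldots,b_m$ be as in Lemma~\ref{lem:structure}(a). Let $w\in L^q[0,1]$ be nonnegative. Suppose that $G_p\geq0$ is a function of $(b_{p-1},b_p)$ for $1\leq p\leq m$, and that
\begin{gather}
G_p\leq\max\{Mw(b_{p-1}),Mw(b_p)\}\quad\text{almost surely},\label{eq:G1}\\
\sum_{p=1}^m\E G_p^q\leq mn\|w\|_{L^q}^q.\label{eq:G2}
\end{gather}
Then, with $\Lambda=1+\sqrt{L/m}$,
\[
\E\Big(\frac1m\sum_{p=1}^m\sqrt{G_p}\Big)^2
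\leq C\|w\|_{L^q}\left(\Lambda^{1/q}+\frac{(mn)^{1/q}}{m^2}\right).
\]
\end{lemma}

\begin{proof}
We may assume that $\|w\|_{L^q}=1$. By \eqref{eq:G2}, both $\E G_1$ and $\E G_m$ are at most $(mn)^{1/q}$. It remains to show, for $m\geq3$, that $S=\sum_{p=2}^{m-1}\sqrt{G_p}$ satisfies $\E S^2\leq Cm^2\Lambda^{1/q}$.

We begin with the diagonal terms, for which we claim that
\begin{equation}\label{eq:diag}
\sum_{p=2}^{m-1}\E G_p\leq Cm^2\Lambda^{1/q}+(mn)^{1/q}.
\end{equation}
For $q=1$ this is immediate from \eqref{eq:G2}. For $q>1$, \eqref{eq:G1}, H\"older's inequality and the first bound of Lemma~\ref{lem:cuts} with $\ell=m$ bound the sum by
\[
2m\int Mw\,d\pi\leq CmL^{1/(2q)}\|Mw\|_{L^q}\leq Cm(\sqrt m\,\Lambda)^{1/q}.
\]
This proves \eqref{eq:diag}. Its extra term $(mn)^{1/q}$ has the same size as the contribution of the two end blocks. So, in place of the bound on $\E S^2$ announced above, we prove the following weaker one, which is all the lemma requires:
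\begin{equation}\label{eq:goal}
\E S^2\leq C\left(m^2\Lambda^{1/q}+(mn)^{1/q}\right).
\end{equation}

For the off-diagonal terms, put $\phi=\sqrt{Mw}$ and
\[
\lambda_p=\frac{1-p/m}{1-b_p}\quad(0\leq p<m),\qquad\lambda_*=\max_{0\leq p<m}\lambda_p\geq1.
\]
For $p\leq m-2$, the ratio $(1-b_{p+1})/(1-b_p)$ is independent of $b_1,\ldots,b_p$ and has the law $\mathrm{Beta}((m-p-1)L+1,L)$. Its reciprocal has mean $(m-p)/(m-p-1)$, so $(\lambda_p)$ is a martingale. Since $1-b_{m-1}\sim\mathrm{Beta}(L+1,(m-1)L)$, Doob's inequality gives
\[
\E\lambda_*^2\leq4\E\lambda_{m-1}^2=\frac{4mL(mL-1)}{m^2L(L-1)}\leq8.
\]

Given $b_1,\ldots,b_p$, the later cuts are those of $\ell=m-p$ blocks of uniform points on $[b_p,1]$. We rescale this interval and apply the second bound of Lemma~\ref{lem:cuts} to the sets $\{\phi>s\}$, whose measure before rescaling is at most $2s^{-2q}$. With
\[
\Theta=\frac{1+\sqrt{L/\ell}}{1-b_p}\leq\Lambda\lambda_p\Big(\frac m\ell\Big)^{3/2},
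\]
we find, for $p\leq m-2$,
\begin{align}
\E\Big[\sum_{p<j<m}\phi(b_j)\Bigm|b_1,\ldots,b_p\Big]
&\leq\ell\int_0^\infty\min\left\{1,C(\Theta s^{-2q})^{2/3}\right\}ds\notag\\
&\leq C\ell\,\Theta^{1/(2q)}\leq Cm\Lambda^{1/(2q)}\lambda_*.\label{eq:future}
\end{align}
The integral converges because $4q/3>1$, and the last step uses $3/(4q)<1$.

By \eqref{eq:G1}, $\sum_{j=p+2}^{m-1}\sqrt{G_j}\leq2\sum_{p<j<m}\phi(b_j)$. We expand $S^2$, bound products of neighbouring terms by squares, and use \eqref{eq:future} for the remaining products. This yields
\[
\E S^2\leq3\sum_{p=2}^{m-1}\E G_p+Cm\Lambda^{1/(2q)}\E(S\lambda_*).
\]
Since $\E(S\lambda_*)\leq\sqrt8\,\|S\|_{L^2}<\infty$, inequality \eqref{eq:goal} follows from \eqref{eq:diag}.
\end{proof}

With these lemmas we can prove the upper bounds.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $D_B=\|H_B\varepsilon_B\|_2^2$ and $\Xi=\|\avg_B\sqrt{D_B}\|_{L^2}$. Since $V_B$ contains the constants, the Cauchy--Schwarz inequality gives
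\[
\frac1n\sum_{i\in B}\|\tilde X^{(i)}-\mu_i\|_2\leq\osc_B+\sqrt{D_B/n}.
\]
By Lemma~\ref{lem:basic} and $1/N\leq\kappa/n$, it suffices to prove that $\Xi^2\leq C\kappa$.

Let $h_i$ be the diagonal entries of $H_B$, called the leverages. The $\varepsilon_i$ are independent and centred given the outer samples, so
\[
\E[D_B\mid Y^{(1)},\ldots,Y^{(N)}]=\sum_{i\in B}h_iv_i.
\]
For $r=0$ we have $h_i=1/n$, and hence $\Xi^2\leq\sigma^2$. In general $0\leq h_i\leq1$ and $\sum_{i\in B}h_i\leq d$. Thus $\sum_{i\in B}h_iv_i\leq d\max_{i\in B}v_i$, and Jensen's inequality gives
\begin{equation}\label{eq:crude}
\Xi^2\leq d\,\E\avg_B\max_{i\in B}v_i\leq d\sigma^2n^{1/q}.
\end{equation}
Only the case $r=1$ with independent outer variables remains. In view of \eqref{eq:crude}, we may assume $n\geq3$ and $q<\infty$, and it is enough to prove
\begin{equation}\label{eq:target}
\Xi^2\leq C\left(\Big(1+\frac{\sqrt N}{m}\Big)^{1/q}+\frac{(mn)^{1/q}}{m^2}\right).
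\end{equation}

\emph{Step 1: reduction to single coordinates.}
In a stratum $B$ with coordinate means $\bar Y_k$, set
\[
z_{ik}=\frac{Y_k^{(i)}-\bar Y_k}{\big(\sum_{j\in B}(Y_k^{(j)}-\bar Y_k)^2\big)^{1/2}},
\qquad R_{kl}=\sum_{j\in B}z_{jk}z_{jl}.
\]
If $\sum_{k\neq l}R_{kl}^2\leq1/4$, the eigenvalues of $R$ are at least $1/2$, and $h_i=1/n+z_i^\top R^{-1}z_i$. Otherwise we use $h_i\leq1$. In both cases
\begin{equation}\label{eq:leverage}
h_i\leq\frac1n+2\sum_{k=1}^Kz_{ik}^2+4\sum_{k\neq l}R_{kl}^2.
\end{equation}

Let $\mathcal G$ be generated by the strata and the unordered sets $\{Y_k^{(j)}:j\in B\}$, for all $B$ and $k$. Permuting the values of one coordinate within a stratum changes neither the strata nor the product law of the sample. Given $\mathcal G$ and one row $Y^{(i)}$ with $i\in B$, the other $n-1$ entries of the different columns are therefore in independent uniformly random orders.

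For $k\neq l$, the sum $\sum_{j\neq i}z_{jk}z_{jl}$ is then a permutation statistic. Its mean is $z_{ik}z_{il}/(n-1)$. Its variance is the product of the two centred sums of squares divided by $n-2$ \cite{hoeffding}, and so is at most $1/(n-2)$. Hence
\[
\E[R_{kl}^2\mid\mathcal G,Y^{(i)}]\leq\Big(\frac n{n-1}\Big)^2z_{ik}^2z_{il}^2+\frac1{n-2}\leq3z_{ik}^2+\frac3n.
\]
Put $z_{i0}=n^{-1/2}$ and $D_{B,k}=\sum_{i\in B}z_{ik}^2v_i$. Since $v_i$ depends only on $Y^{(i)}$, \eqref{eq:leverage} implies
\[
\E[D_B\mid\mathcal G]\leq C\sum_{k=0}^K\E[D_{B,k}\mid\mathcal G].
\]

For any nonnegative variables $T_B$ and any $\sigma$-field $\mathcal F$, the conditional Minkowski inequality gives
\[
\Big\|\avg_B\sqrt{T_B}\Big\|_{L^2}\leq\Big\|\avg_B\sqrt{\E[T_B\mid\mathcal F]}\Big\|_{L^2}.
\]
We apply it first with $\mathcal G$ and then with $\mathcal C_k\subset\mathcal G$. The term $k=0$ is at most $\sigma$ by Jensen's inequality, so
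\begin{equation}\label{eq:split}
\Xi\leq C\sigma+C\sum_{k=1}^K\Big\|\avg_B\sqrt{\E[D_{B,k}\mid\mathcal C_k]}\Big\|_{L^2}.
\end{equation}

\emph{Step 2: a maximal function at the cuts.}
Fix $k\geq1$ and a group $A$ of level $k-1$, and let $L=nm^{K-k}$. Let $v_i(t)$ be the value of $v$ at $Y^{(i)}$ with its $k$th coordinate replaced by $Q_k(t)$, and define
\[
w_A(t)=\frac1{mL}\E\sum_{i\in A}v_i(t).
\]
Jensen's inequality and independence give
\begin{equation}\label{eq:wA}
\avg_A\|w_A\|_{L^q}^q\leq\E v(Y)^q\leq\sigma^{2q}.
\end{equation}
For $i\in A_p$, define a measure on $[b_{p-1},b_p]$ by
\[
\nu_p(E)=n\,\E\big[z_{ik}^2\one\{U_k^{(i)}\in E\}\mid\mathcal C_k,\mathcal H_k\big].
\]
By Lemma~\ref{lem:structure}(b), it depends only on $(b_{p-1},b_p)$. It has mass $1$, by exchangeability and $\sum_{i\in B}z_{ik}^2=1$. Integrating out $\mathcal H_k$ with Lemma~\ref{lem:structure}(a), we get
\[
G_{A,p}:=\avg_{B\subset A_p}\E[D_{B,k}\mid\mathcal C_k]=\int w_A\,d\nu_p.
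\]
As $z_{ik}^2\leq1$, Jensen's inequality shows that
\[
\sum_{p=1}^m\E G_{A,p}^q\leq\frac nL\E\sum_{i\in A}w_A(U_k^{(i)})^q=mn\|w_A\|_{L^q}^q.
\]
This is \eqref{eq:G2}.

To check \eqref{eq:G1}, condition further on $U_k^{(i)}=t\in(b_{p-1},b_p)$. The joint law of the other $n-1$ values of $Y_k$ in the stratum does not depend on $t$. If they have mean $a$ and centred sum of squares $s^2>0$, then
\[
z_{ik}=\frac{(1-1/n)(Q_k(t)-a)}{\sqrt{s^2+(1-1/n)(Q_k(t)-a)^2}},
\]
which increases with $t$. Splitting $z_{ik}$ into its positive and negative parts, we see that the density of $\nu_p$ on the open interval is the sum of a nondecreasing and a nonincreasing nonnegative function. Thus $\nu_p$ is a mixture of the point mass at $b_p$ and of uniform laws on intervals with an endpoint at $b_{p-1}$ or $b_p$. Since $b_p$ has a density, $w_A(b_p)\leq Mw_A(b_p)$ almost surely. This proves \eqref{eq:G1}.

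\emph{Step 3: conclusion.}
By concavity of the square root and the triangle inequality, the $k$th norm in \eqref{eq:split} is at most
\[
\avg_A\Big\|\frac1m\sum_{p=1}^m\sqrt{G_{A,p}}\Big\|_{L^2}.
\]
We apply Lemma~\ref{lem:onedim} to each $A$. We have $\Lambda\leq1+\sqrt N/m$ because $L\leq N/m$, and $\avg_A\|w_A\|_{L^q}^{1/2}\leq\sigma$ by \eqref{eq:wA}. This proves \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The argument is Lewis's change of density \cite{lewis}. Let $\tilde h_i$ be the diagonal entries of the orthogonal projection onto the column space of $\operatorname{diag}(\omega)^{-1/2}\Phi$. The $i$th partial derivative of \eqref{eq:weights} is $1-\tilde h_i/\omega_i$. At the minimizer we therefore have $\omega_i=\max\{\tilde h_i,d/n\}$, and so $\sum_i\omega_i\leq2d$.

Let $H_B^{\mathrm w}$ be the weighted projection, and extend $\|\cdot\|_\omega^2$ to vector data by summing over components. Comparison with a constant gives $\|H_B^{\mathrm w}\mu_B-\mu_B\|_\omega\leq n\osc_B/\sqrt d$. By the Cauchy--Schwarz inequality,
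\[
\frac1n\sum_{i\in B}\|\tilde X^{(i)}-\mu_i\|_2
\leq\frac{\sqrt{2d}}n\|\tilde X_B-\mu_B\|_\omega
\leq\sqrt2\osc_B+\frac{\sqrt{2d}}n\|H_B^{\mathrm w}\varepsilon_B\|_\omega.
\]
Given the outer samples, $\|H_B^{\mathrm w}\varepsilon_B\|_\omega^2$ has mean $\sum_{i\in B}\tilde h_iv_i/\omega_i\leq\sum_{i\in B}v_i$. Hence $\E\avg_B\|H_B^{\mathrm w}\varepsilon_B\|_\omega^2\leq n\sigma^2$, and Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

\subsection{Problem Settings}

Throughout, $J=1$ and $f(x)=\alpha|x|$. The vector $U$ is uniform on $[0,1]^K$, and $Y_k=U_k$ unless another definition is given. The first problem accounts for the term $m^{-2}$.

\begin{problem}[oscillating mean]\label{prm:bias}
For $T\in\mathbb N$ and signs $s_1,\ldots,s_T$, let
\[
X=\beta s_j\operatorname{dist}(F(Y),T^{-1}\mathbb Z)\qquad\text{when }\frac{j-1}T<F(Y)\leq\frac jT.
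\]
\end{problem}

This $X$ is a $\beta$-Lipschitz function of $F(Y)=\prod_kU_k$, so the problem lies in $\mathcal P_q^{\mathrm{ind}}$.

Each remaining problem specifies an event $Z$ determined by $U$. We call the sample points in $Z$ \emph{marked}, and we set
\begin{equation}\label{eq:noise}
X=\sqrt v\,\xi,\qquad v=\frac{\sigma^2}2\left(1+\PP(Z)^{-1/q}\one_Z\right),
\end{equation}
where $\xi$ is an independent standard normal variable. The map $U\mapsto Y$ will be injective and piecewise affine. Thus $v$ is a function of $Y$, the pair $(X,Y)$ has a density, $\mu=0$, $I=0$, and the problem lies in $\mathcal P_q$.

\begin{problem}[noise at the edge of the support]\label{prm:edge}
Let $Z=\{U_1\leq1/(mn)\}$ and $Y_1=U_1-m^{-1}\sqrt n\,\one_Z$.
\end{problem}

\begin{problem}[noise next to the cuts]\label{prm:cuts}
Suppose that $\theta=\max\{1/n,m/\sqrt N\}\leq1/8$, and put $t_p=(p-3\theta)/m$ for $1\leq p\leq m$. Let $Y_1=Q(U_1)$, where $Q$ is continuous, increasing and piecewise linear, and its slope is multiplied by $1+\theta^{-3/2}$ at each $t_p$ and changes nowhere else. Let
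\[
Z=\bigcup_{p=1}^m\Big\{t_p+\frac\theta{2m}\leq U_1\leq t_p+\frac\theta m\Big\},\qquad\text{so that }\PP(Z)=\frac\theta2.
\]
\end{problem}

\begin{problem}[nearly collinear outer variables]\label{prm:dep}
For $K\geq2$ and a small $\delta>0$, let $Z=\{U_K>1-1/n\}$ and
\[
Y_K=U_{K-1}+\delta\left(U_K+\sqrt n\,\one_Z\right).
\]
\end{problem}

\begin{problem}[clustered outer variable]\label{prm:cluster}
For $r\geq2$ and $s\in[0,1)$, put $t=s+(r-1)mU_1$, and let $\langle t\rangle$ be its fractional part. For $0<\delta<1/(1+\sqrt n)$, let $Z=\{\langle t\rangle>1-1/n\}$ and
\[
Y_1=\lfloor t\rfloor+\delta\left(\langle t\rangle+\sqrt n\,\one_Z\right).
\]
\end{problem}

In Problems~\ref{prm:edge}, \ref{prm:cuts} and~\ref{prm:cluster}, $Y_1$ is a strictly increasing function of $U_1$. These problems lie in $\mathcal P_q^{\mathrm{ind}}$, and Lemma~\ref{lem:structure} applies to them.

\subsection{Results}

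The following lemma shows when noise at a few points spreads over a whole stratum.

\begin{lemma}\label{lem:spread}
Suppose that $X=\sqrt{v(Y)}\,\xi$ with $\xi$ independent standard normal, and condition on the outer samples. Let $W$ and $\Psi$ be $n\times d$ matrices such that the columns of $\Psi$ span $V_B$. Assume that the entries of $W$ are bounded in absolute value by $\Gamma$, that $\|\Psi\|_2^2\leq\Gamma n$, and that the least singular value of $W^\top\Psi$ is at least $n/\Gamma$. Then every column $\psi$ of $\Psi$ satisfies
\[
\E\big[\|H_BX_B\|_1\mid Y^{(1)},\ldots,Y^{(N)}\big]
\geq\frac1{2\Gamma^3\sqrt d}\Big(\sum_{i\in B}\psi_i^2v_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $H_BX_B=\Psi a$. Then $\Gamma\sqrt d\,\|H_BX_B\|_1\geq\|W^\top\Psi a\|_2\geq n\|a\|_2/\Gamma$. The normal equations give $|\psi^\top X_B|=|\psi^\top\Psi a|\leq\Gamma n\|a\|_2$. Finally, $\psi^\top X_B$ is centred normal with variance $\sum_i\psi_i^2v_i$, and $\E|\xi|>1/2$.
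\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
First take $X=\sigma\xi$. The fitted values have the same mean as the data in each stratum, so $\E\widehat I_r\geq\E\widehat I_0\geq c/\sqrt n$, while $I=0$. The worst-case MSE is therefore always at least $c/n$. Since $m^{-2}+\kappa/n\leq3$, this proves the theorem for bounded $n$.

From now on $n$ is large, and all limits are uniform in $m$ and in the stratum. We write $b_p$ for the cuts in the first coordinate and put $L=N/m$. The gap $\Delta_p=b_p-b_{p-1}$ has the law $\mathrm{Beta}(L,N-L+1)$, and the moments of beta distributions give
\begin{equation}\label{eq:beta}
m\Delta_p\to1\text{ in probability},\qquad
\E\Delta_p^{-1}\leq2m,\qquad
\E\Big(b_p-\frac pm\Big)^2\leq\frac1{2N}.
\end{equation}

\emph{Problem~\ref{prm:bias}.}
Since $F(Y)$ has a density, $T\,\E\operatorname{dist}(F(Y),T^{-1}\mathbb Z)\to1/4$ as $T\to\infty$. Thus $I\geq\alpha\beta/(5T)$ for large $T$, whatever the signs.

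Choose the signs independently and uniformly. Let $n_{B,j}$ count the points of $B$ with $F(Y)$ in the $j$th interval. We can write $X_B=\sum_js_ju_j$, where the vectors $u_j$ have disjoint supports. As $H_B$ has rank at most $d$,
\[
\E_s\|H_BX_B\|_2^2=\sum_j\|H_Bu_j\|_2^2\leq d\max_j\|u_j\|_2^2\leq\frac{d\beta^2}{4T^2}\max_jn_{B,j}.
\]
By Jensen's inequality, it follows that
\[
\E_s\E\widehat I_r\leq\frac{\alpha\beta\sqrt d}{2T}\chi^{1/4},\qquad
\chi=\E\avg_B\sum_j\Big(\frac{n_{B,j}}n\Big)^2.
\]
Here $\chi$ is the probability that a random point $i$ and a random point $i'$ of its stratum fall in the same interval. The event that $i=i'$ or that $U_1^{(i)}$ is a cut has probability at most $2/n$. Otherwise, given $\mathcal H_1$, $\mathcal C_1$ and $U_1^{(i')}$, the variable $U_1^{(i)}$ is uniform on an interval of length $\Delta_p$. By Lemma~\ref{lem:structure}(a), concavity and \eqref{eq:beta},
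\[
\chi\leq\frac2n+\E\min\Big\{1,\frac{2m}{T\,U_2\cdots U_K}\Big\},
\]
where an empty product equals $1$. Take $T$ to be a large constant multiple of $m$. Then some choice of signs has $\E\widehat I_r\leq\alpha\beta/(10T)$, and its MSE is at least $c/m^2$. Adding independent normal noise of sufficiently small variance gives a joint density and preserves this bound.

\emph{A criterion for the remaining problems.}
Call a stratum \emph{bad} if there are a matrix $W$ with entries bounded by $C$ and $W^\top W\succeq cn\,\mathrm{Id}$, and a basis matrix $\Psi$ of $V_B$ with a column $\psi$, such that
\begin{equation}\label{eq:bad}
\|\Psi-W\|_1\leq\eta n,\qquad\|\Psi-W\|_2^2\leq Cn,\qquad\sum_{i\text{ marked}}\psi_i^2\geq cn.
\end{equation}
Here $\eta>0$ depends only on the two bounds for $W$ and on $d$. It is chosen so small that the least singular value of $W^\top\Psi$ is at least half that of $W^\top W$. For large $n$, \eqref{eq:bad} holds in particular if $\Psi$ arises from $W$ by changing one entry in a marked row by an amount of order $\sqrt n$.

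Suppose that each stratum in a fixed collection, forming a fraction $\varphi$ of all strata, is bad with probability at least $c$. Lemma~\ref{lem:spread} and \eqref{eq:noise} then give
\begin{equation}\label{eq:criterion}
\E(\widehat I_r-I)^2\geq(\E\widehat I_r)^2\geq\frac{c\,\varphi^2}{n\,\PP(Z)^{1/q}}.
\end{equation}

In Problems~\ref{prm:edge} and~\ref{prm:cuts} we take $r=1$ and let $W$ have rows $(1,x_{i1},\ldots,x_{iK})$. By Lemma~\ref{lem:structure}(c), $W$ is independent of the cuts, and $W^\top W/n$ converges in probability to a positive definite matrix. We obtain $\Psi$ by replacing the column $(x_{i1})_i$ with a vector $\psi$ specified below.

\emph{Problem~\ref{prm:edge}.}
Consider a stratum in the first group of level $1$, and take
\[
\psi_i=\frac{Y_1^{(i)}}{b_1}=x_{i1}-\frac{\sqrt n}{mb_1}\one\Big\{x_{i1}\leq\frac1{nmb_1}\Big\}.
\]
By \eqref{eq:beta}, with probability bounded below, $1/2\leq mb_1\leq2$ and the stratum has exactly one marked point. It is then bad. With $\varphi=1/m$, \eqref{eq:criterion} gives the lower bound $c(mn)^{1/q}/(m^2n)$.

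\emph{Problem~\ref{prm:cuts}.}
We prove the lower bound $c\,\theta^{-1/q}/n$. This supplies the first term of $\kappa$, because $\min\{n,1+\sqrt N/m\}\leq1+1/\theta$. We may assume that $\theta$ is below a small constant, since otherwise the bound $c/n$ suffices.

Consider a stratum in the $p$th group of level $1$. By \eqref{eq:beta} and Chebyshev's inequality, with probability at least $3/4$ we have $|mb_j-j|\leq2\theta$ for both $j=p-1$ and $j=p$. Condition on such cuts. Then $1/2\leq m\Delta_p\leq3/2$. The interval $(b_{p-1},b_p]$ contains the $p$th component of $Z$, and its only breakpoint is $t_p$. On this interval $Y_1$ is an increasing affine function of
\[
\psi=x_1+\zeta,\qquad\zeta=\theta^{-3/2}(x_1-x^*)_+,\qquad
1-x^*=\frac{b_p-t_p}{\Delta_p}\leq10\theta.
\]
We have $0\leq\zeta\leq10\theta^{-1/2}$ everywhere, and $\zeta\geq\theta^{-1/2}/4$ at marked points.

The expected number of points of the stratum with $\zeta>0$ is at most $10n\theta+1\leq11n\theta$. With probability at least $0.99$, their number is thus at most $1100n\theta$. The number of marked points stochastically dominates $\mathrm{Bin}(n-1,\theta/4)$, whose mean is at least $n\theta/8\geq1/8$. By the Paley--Zygmund inequality, it is at least $n\theta/16$ with probability at least $1/36$. Hence, with probability at least $1/60$,
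\[
\|\zeta\|_1\leq Cn\sqrt\theta,\qquad\|\zeta\|_2^2\leq Cn,\qquad\sum_{i\text{ marked}}\psi_i^2\geq\frac n{256}.
\]
For small $\theta$ these inequalities imply \eqref{eq:bad}, and \eqref{eq:criterion} with $\varphi=1$ gives the claim.

\emph{Problem~\ref{prm:dep}.}
Let $r=1$. Choose $\delta$ so small that, with probability at least $1-1/n$, the variables $Y_K$ and $U_{K-1}$ put the whole sample in the same order. On this event the strata agree with the \emph{ideal} strata, obtained by cutting into $m$ parts along each of $U_1,\ldots,U_{K-2}$ and then into $m^2$ parts along $U_{K-1}$.

The proof of Lemma~\ref{lem:structure} applies to the first $K-1$ relative positions in an ideal stratum, and the values $U_K^{(i)}$ in it are i.i.d.\ uniform and independent of these positions. Let $W$ have rows $(1,x_{i1},\ldots,x_{i,K-1},U_K^{(i)})$, so that $W^\top W/n$ again has a positive definite limit. Adding $\sqrt n\,\one_Z$ to the last column gives a matrix $\Psi$ whose columns span $V_B$. The probability of exactly one marked point tends to $1/e$. Every stratum is therefore bad with probability bounded below, and \eqref{eq:criterion} gives the lower bound $cn^{1/q-1}$.

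\emph{Problem~\ref{prm:cluster}.}
Choose $s$ uniformly and independently of the sample. For a stratum in the $p$th group of level $1$, put $t_0=s+(r-1)mb_{p-1}$ and $\lambda=(r-1)m\Delta_p$. With probability tending to $1/2$,
\[
\tfrac14\leq\langle t_0\rangle\leq\tfrac34\qquad\text{and}\qquad|\lambda-(r-1)|\leq\tfrac18.
\]
Condition on such a shift and such cuts. The variable $\tau=t-\lfloor t_0\rfloor=\langle t_0\rangle+\lambda x_1$ ranges over an interval that contains $(3/4,r-7/8)$ and lies in $[1/4,r-1/8]$. Put $j=\lfloor\tau\rfloor\in\{0,\ldots,r-1\}$, $y=Y_1-\lfloor t_0\rfloor$ and $P(y)=y(y-1)\cdots(y-r+1)$.

As the columns of $\Psi$, take $P(y)/\delta$ and all monomials of degree at most $r$ in $(y,x_2,\ldots,x_K)$ except $y^r$. They span $V_B$. As $\delta\to0$ with $n$ fixed, they converge uniformly to
\[
P'(j)\left(\langle\tau\rangle+\sqrt n\,\one_Z\right)
\]
and to the same monomials in $(j,x_2,\ldots,x_K)$. Fix $\delta$, depending only on $n,r,K$, so that every entry is within $1/n$ of its limit. Let $W$ consist of the limits with the term $\sqrt n\,\one_Z$ removed.

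The $d$ bounded functions that define $W$ are linearly independent on $(3/4,r-7/8)\times[0,1]^{K-1}$. Indeed, $P'(j)\neq0$, and $P'(j)\langle\tau\rangle$ is the only one of them that varies with $\tau$ for fixed $j$. The others have degree at most $r-1$ in $j$, which takes $r$ values. Their Gram matrix is thus positive definite, uniformly in the conditioning. By Lemma~\ref{lem:structure}(c), $W^\top W\succeq cn\,\mathrm{Id}$ with probability tending to $1$.

For $n>8$, a point with uniform $x_1$ is marked with probability $(r-1)/(n\lambda)\asymp1/n$, and a point with $x_1=1$ is not marked. With probability bounded below there is exactly one marked point, and then \eqref{eq:bad} holds. Lemma~\ref{lem:spread} and $\PP(Z)=1/n$ now give $\E_s\E\widehat I_r\geq cn^{1/(2q)-1/2}$. Some fixed $s$ therefore has MSE at least $cn^{1/q-1}$.

We have bounded the worst-case MSE from below by a constant multiple of each term in the theorem, which completes the proof.
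\end{proof}

The problems above depend on $N$. The loss also occurs for fixed distributions.

\begin{theorem}[Fixed distributions]\label{thm:fixed}
Let $n=m^K$, so that $N=m^{2K}$, and let $f(x)=|x|$.
\begin{enumerate}
\item[(a)] Let $\gamma>2$. Let $Y_1,\ldots,Y_K,\xi$ be independent, with $\PP(Y_1>y)=y^{-\gamma}$ for $y\geq1$, the other $Y_k$ uniform on $[0,1]$, and $\xi$ standard normal. Put $X=Y_1\xi$. Then the assumptions of \cite[Theorem~1]{HG} hold, and for all large $m$,
\[
\E(\widehat I_1-I)^2\geq c_{K,\gamma}N^{-a},\qquad
a=\frac{1+(2K+1)(1-2/\gamma)}{2K}.
\]
Here $a<1/K$ when $\gamma<2+1/K$, and $a\to1/(2K)$ as $\gamma\downarrow2$.
\item[(b)] Let $K\geq2$ and $\alpha=1$. For every positive sequence $a_N\to0$ there is a problem in $\mathcal P_1$ with $\E(\widehat I_1-I)^2\geq a_N$ for infinitely many $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\mu=0$ and $\E v(Y)=\E Y_1^2<\infty$. Write $Y_1=U_1^{-1/\gamma}$. Sorting by $U_1$ gives the same groups as sorting by $Y_1$, in reverse order, so we label them by $U_1$.

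For a stratum in the first group, let $W$ have rows $(1,x_{i1},\ldots,x_{iK})$. Form $\Psi$ by replacing $x_{i1}$ with $\psi_i=x_{i1}^{-1/\gamma}=b_1^{1/\gamma}Y_1^{(i)}$. By Lemma~\ref{lem:structure}(c) and the law of large numbers, $\|\Psi\|_2^2/n$ and $W^\top\Psi/n$ have finite limits in probability. The determinant of the second limit is $12^{1-K}\operatorname{Cov}(U_1,U_1^{-1/\gamma})\neq0$. Thus Lemma~\ref{lem:spread} applies, with $\Gamma$ depending on $K$ and $\gamma$, with probability tending to $1$.

With probability tending to $1-1/e$, we have $b_1\leq2/m$ and $x_{i1}\leq1/n$ for some $i$ in the stratum. For this point,
\[
\psi_i^2v_i=b_1^{-2/\gamma}\psi_i^4\geq(m/2)^{2/\gamma}n^{4/\gamma}.
\]
The first group contains a fraction $1/m$ of the strata, so $\E\widehat I_1\geq c_{K,\gamma}\,m^{1/\gamma-1}n^{2/\gamma-1}$. Squaring proves (a).

(b) For an increasing sequence $(m_j)$, define $(X,Y)$ on the event $U_1\in E_j=(2^{-j},2^{1-j}]$ by the formulas of Problem~\ref{prm:dep}, with $q=1$, $m=m_j$, $n=m_j^K$, and $\delta$ as chosen above. Since $Y_1=U_1$, the map $U\mapsto Y$ is still injective and piecewise affine. Since $U_1$ and $U_K$ are independent, $\E v(Y)=\sigma^2$. The problem therefore lies in $\mathcal P_1$.

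Take $N=m_j^{2K}$, and let $p/m_j$ lie in the middle half of $E_j$. By \eqref{eq:beta}, $(b_{p-1},b_p]\subset E_j$ with probability tending to $1$ as $m_j\to\infty$. On this event the strata and data in the $p$th group coincide with those of Problem~\ref{prm:dep}. Each of these strata is thus bad with probability at least $c$. For large $m_j$ they form a fraction at least $2^{-j-2}$ of all strata, so \eqref{eq:criterion} gives an MSE of at least $c\,4^{-j}$, whatever the other terms of the sequence. Finally, choose $m_j$ so large that also $a_N\leq c\,4^{-j}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close by comparing the results with \cite{HG}.

First, the rate proved there for averaging is exact in the worst case, and it remains valid without independence. Smaller strata, with $n=m^2$, improve it to $N^{-2/(K+2)}$ when $K\geq3$. For $K=1$ the same choice means larger strata and gives $N^{-2/3}$.

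Second, our lower bounds are consistent with the good performance of regression in the experiments of \cite{HG}. The loss requires a conditional variance that is large at points of high leverage, and Theorem~\ref{thm:main} identifies the moment assumption that excludes it. With $n=m^K$, the worst-case MSE of $\widehat I_1$ over $\mathcal P_q^{\mathrm{ind}}$ has order $m^{-2}+m^{-K+(K-1)/q}$. This matches averaging exactly when $K=1$, when $K=2$ and $q=\infty$, or when $K\geq3$ and $q\geq(K-1)/(K-2)$. If no such assumption is available, Algorithm~\ref{alg:weighted} attains the rate of averaging on all of $\mathcal P_1$, and its fit still reproduces polynomials of degree at most $r$.

Finally, the lower bounds concern the estimators of Algorithm~\ref{alg:ls} with $K$ fixed. They do not address the further question in \cite{HG} of whether some other method has a rate independent of $K$.

\begin{thebibliography}{99}

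\bibitem{strong2015}
M.~Strong, J.~E. Oakley, A.~Brennan, P.~Breeze, Estimating the expected value of sample information using the probabilistic sensitivity analysis sample: a fast, nonparametric regression-based method, Medical Decision Making 35 (2015) 570--583.

\bibitem{rainforth}
T.~Rainforth, R.~Cornish, H.~Yang, A.~Warrington, F.~Wood, On nesting Monte Carlo estimators, in: International Conference on Machine Learning, 2018, pp. 4267--4276.

\bibitem{chen}
Z.~Chen, M.~Naslidnyk, F.-X. Briol, Nested expectations with kernel quadrature, arXiv:2502.18284 (2025).

\bibitem{HG}
T.~Hironaka, T.~Goda, An efficient estimation of nested expectations without conditional sampling, arXiv:2111.12278 (2021).

\bibitem{gessaman}
M.~P. Gessaman, A consistent nonparametric multivariate density estimator based on statistically equivalent blocks, Annals of Mathematical Statistics 41 (1970) 1344--1346.

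\bibitem{lugosi}
G.~Lugosi, A.~Nobel, Consistency of data-driven histogram methods for density estimation and classification, Annals of Statistics 24 (1996) 687--706.

\bibitem{strong2013}
M.~Strong, J.~E. Oakley, An efficient method for computing single-parameter partial expected value of perfect information, Medical Decision Making 33 (2013) 755--766.

\bibitem{HG2}
T.~Hironaka, T.~Goda, Estimating nested expectations without inner conditional sampling and application to value of information analysis, preprint (2023).

\bibitem{broadie}
M.~Broadie, Y.~Du, C.~C. Moallemi, Risk estimation via regression, Operations Research 63 (2015) 1077--1097.

\bibitem{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, H.~Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

\bibitem{baraudmaillard}
Y.~Baraud, G.~Maillard, Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression, arXiv:2506.00852 (2025).

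\bibitem{baraud}
Y.~Baraud, Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not, arXiv:2611.17082 (2026).

\bibitem{lewis}
D.~R. Lewis, Finite dimensional subspaces of $L_p$, Studia Mathematica 63 (1978) 207--212.

\bibitem{cohenpeng}
M.~B. Cohen, R.~Peng, $\ell_p$ row sampling by Lewis weights, arXiv:1412.0588 (2014).

\bibitem{krasker}
W.~S. Krasker, R.~E. Welsch, Efficient bounded-influence regression estimation, Journal of the American Statistical Association 77 (1982) 595--604.

\bibitem{hoeffding}
W.~Hoeffding, A combinatorial central limit theorem, Annals of Mathematical Statistics 22 (1951) 558--566.

\end{thebibliography}

\end{document}
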